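# Understanding When Condensation Ends in Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhou, Li and Xu proved that the kernels of a wide two-layer convolutional neural network (CNN) with small initialization condense onto one direction early in training. We study how far in time this theorem can be extended. First, we construct datasets with an arbitrarily large spectral gap on which condensation is completely reversed: the kernels align with the all-ones direction, and then the network converges to zero loss with an isotropic kernel covariance. Second, we show that the loss of condensation is typical above an exact sample size. Suppose an image has $N$ patches, a kernel has $d$ entries, and the network has $M$ channels. For almost every centered dataset with $n\ge N+d+1$ samples, the time spent condensed is $O(\log M)$ on every logarithmic horizon, with a constant independent of the horizon. At the remaining times the kernels do not cluster into any finite number of directions. For every $2\le n\le N+d$, in contrast, condensation lasts forever on an open set of centered datasets. These results hold for the nonlinear network and for every initialization exponent $\gamma>1$.

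## 1 Introduction

Over-parameterized neural networks often behave like much smaller ones. One proposed explanation is condensation: under small initialization, the input weights of hidden units gather along a few directions [1, 2]. Zhou, Zhou, Li and Xu [3] established this for two-layer CNNs. If the weights are initialized with variance $M^{-\gamma}$, where $\gamma>1$, and a certain data matrix has a spectral gap, then the kernels align with its top singular vector. The theorem concerns a period in which the loss has not yet moved. The experiments in [3] also show condensation at the end of training, and the broader empirical picture is that training adds clusters gradually [4]. This paper asks whether either observation follows from the hypotheses of the theorem.

Neither does. Our first result is an example in which the final kernel covariance has no preferred direction at all, although the labels are simply one pixel of the image. A larger spectral gap or a larger $\gamma$ does not help.

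Our second result locates the boundary for generic data. With at least $N+d+1$ samples, condensation breaks down for almost every dataset, and the kernels spread over a continuum of directions instead of forming more clusters. This threshold cannot be lowered by even one sample.

The main difficulty is that the nonlinear network need not track a linear one. When $\gamma$ is large, the nonlinear error made during the first descent of the loss is far larger than the initialization, and later saddles amplify both. We show instead that, on every logarithmic horizon, each channel is close to a polynomial of bounded degree in its own initial value. This keeps every channel small, bounds the time spent near saddles, and rules out clusters.

## 2 Related works

Initial condensation in fully-connected networks is studied in [1, 2, 5]. Chen, Luo and Wang [6] follow a fully-connected network with whitened inputs through the first descent and into a second plateau. Xiang and Chakraborty [7] prove alignment and convergence for ReLU CNNs with sum pooling, on data whose signal patches lie in two narrow cones. Boursier and Flammarion [8] find a sample threshold of the opposite kind: in their ReLU model, many samples make the early alignment persist.

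For linear networks, growth of the rank from saddle to saddle is a known mechanism [9, 10, 11]. Linear convolutional networks have been analyzed through the Fourier transform [12, 13, 14] and through polynomial multiplication [15]. Our example is motivated by the first viewpoint, and our dimension counts use the second. These works do not treat the nonlinear network, for which a dimension count alone gives no obstruction (Remark 1).

## 3 Preliminaries

### 3.1 Some Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{2\to2}$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values. The all-ones vector is $\mathbb 1$. On the sample space $\mathbb R^n$ we use $\langle e,e'\rangle=\frac1n\sum_ie_ie_i'$, with norm $|e|$. We put $\bar e=\langle e,\mathbb 1\rangle$, $e^\circ=e-\bar e\mathbb 1$ and $E=\mathbb 1^\perp$.

The data are fixed as $M\to\infty$, and "w.h.p." means with probability tending to one over the initialization. Positive constants $c,C$ are independent of $M$ and may change from line to line.

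### 3.2 Problem Setup

We use the two-layer model of [3]. Images have $D=C_0W_0H_0$ entries and filters have size $m\times m$. Put
$$W_1=W_0-m+1,\qquad H_1=H_0-m+1,\qquad N=W_1H_1,\qquad d=C_0m^2 .$$
We assume $m\ge2$ and $W_1,H_1>m$, which implies $D>N+d$. Let $\mathcal H(x)\in\mathbb R^{N\times d}$ be the matrix whose rows are the patches of $x$. The network and its loss are
$$f(x,\Theta)=\sum_{\beta=1}^Ma_\beta^{\mathsf T}\sigma\big(\mathcal H(x)w_\beta+b_\beta\mathbb 1\big),\qquad R(\Theta)=\frac1{2n}\sum_{i=1}^n\big(f(x_i,\Theta)-y_i\big)^2 .$$
The columns of $\Theta$ are the channels $\theta_\beta=(w_\beta,b_\beta,a_\beta)\in\mathbb R^p$, where $p=d+1+N$. We call $w_\beta\in\mathbb R^d$ a kernel; as in the theorem of [3], it includes all input channels. Let $W$ and $U$ be the matrices with columns $w_\beta$ and $a_\beta$, and let $b=(b_\beta)_\beta$. Training is the gradient flow $\dot\Theta=-\nabla R$, started from independent $\mathcal N(0,\varepsilon^2)$ entries.

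The following assumptions are in force throughout.

**Assumption 1.** The activation is $C^\infty$, and $\sigma(s)=s+O(|s|^q)$ near $0$ for an integer $q\ge2$. For $\tanh$ one can take $q=3$.

**Assumption 2.** The data are centered: $\sum_ix_i=0$ and $y\in E\setminus\{0\}$.

**Assumption 3.** The limit $\gamma=\lim_{M\to\infty}-\log\varepsilon^2/\log M$ exists, and $1<\gamma<\infty$.

"Almost all inputs" refers to Lebesgue measure on centered inputs. The labels are fixed and arbitrary, so balanced $\pm1$ labels are allowed.

Define $Z(e)=\frac1n\sum_ie_i\mathcal H(x_i)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $Z(y)$, with top singular vectors $u_1\in\mathbb R^N$ and $v_1\in\mathbb R^d$. The matrix used in [3] is $Z(y)$ with an extra bias column, which vanishes for centered labels. If $\lambda_1>\lambda_2$, their theorem shows that $\|W^{\mathsf T}v_1\|/\|W\|$ approaches $1$ at some early time.

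**Definition 1.** The kernels are *$\eta$-spread* if $s_2(W)\ge\eta(1+s_1(W))$. Their *largest cluster at scale $\delta$* is
$$\mathrm{cl}_\delta(W)=\frac1M\max_{\|v\|=1}\#\big\{\beta:\|(I-vv^{\mathsf T})w_\beta\|\le\delta\|w_\beta\|\big\}.$$

If the kernels are $\eta$-spread, then $\|W^{\mathsf T}v\|/\|W\|\le(1+\eta^2)^{-1/2}$ for every unit vector $v$. If they condense onto $J$ directions, then $\mathrm{cl}_\delta\ge1/J-o(1)$ for every fixed $\delta$.

## 4 Loss of condensation in an example

**Theorem 1 (Complete reversal).** Let $C_0=1$, let $m$ divide $W_1$ and $H_1$, and let $\Lambda>1$. There is a dataset of $m^2+1$ images with nonzero pixels, each labeled by its top-left pixel, such that
$$\lambda_1/\lambda_2=\Lambda,\qquad v_1=\mathbb 1/m,$$
and the following holds for every $\sigma$ and every $\gamma>1$. W.h.p. the flow converges to zero loss, and
$$W(\infty)W(\infty)^{\mathsf T}=(Nd)^{-1/2}I_d+O(M^{-c}).$$

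On this dataset the kernels first condense onto $\pm\mathbb 1$, the direction observed in [3] on MNIST and CIFAR10. The quantity $\max_{\|v\|=1}\|W^{\mathsf T}v\|/\|W\|$ starts near its smallest possible value $1/m$, rises to nearly $1$, and returns to nearly $1/m$. Under the hypotheses of [3], therefore, no nontrivial lower bound on this quantity can hold at the end of training.

## 5 Theory

The images in Theorem 1 are periodic. We now turn to generic images.

**Theorem 2 (Lifetime of condensation).** Let $n\ge N+d+1$. For almost all inputs there is $\eta>0$ with the following property. For every $\sigma$ and every $\gamma>1$ there is $C$ such that, for every $K>0$:

1. W.h.p. the times $t\le K\log M$ at which the kernels are not $\eta$-spread have total length at most $C\log M$.
2. There are $C_K,c_K>0$ such that, for every fixed $\delta\in(0,1)$, w.h.p.
$$\mathrm{cl}_\delta(W(t))\le C_K\delta^{c_K}\tag{1}$$
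at all other times $t\le K\log M$.

The constant $C$ does not depend on $K$. The order $\log M$ is optimal, since with a spectral gap the kernels stay condensed for a time of that order (Lemma 5). By (1), the fraction of kernels near any finite set of directions vanishes with $\delta$.

**Remark 1.** For $\sigma=\tanh$, a perfectly condensed network can interpolate these data. The top-left pixels $z_i$ generically have distinct nonzero absolute values. All odd Taylor coefficients of $\tanh$ are nonzero, so the Vandermonde determinant shows that the functions $t\mapsto\tanh(tz_i)$ are linearly independent. Hence $n$ multiples of a single one-pixel kernel fit any labels. The obstruction in Theorem 2 comes from the training dynamics.

**Theorem 3 (End of training).** Let $N+d+1\le n\le D+1$. For almost all inputs there is $\eta>0$ with the following property. Let $\mathcal F$ be the event that

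- the flow converges to zero loss,
- the kernels are $\eta$-spread for all $t\in[(\log M)^3,\infty]$, and
- $s_{j+1}(W(\infty))\ge\eta$ for each $j<\min(N,d)$ with $j(N+d-j)<n-1$.

(a) If $1<\gamma<(q+1)/2$, then $\mathcal F$ holds w.h.p.

(b) For every $\gamma>1$ and every fixed $B$, w.h.p. either $\mathcal F$ holds or $\sup_t\|\Theta(t)\|>B$.

In (a), and in (b) when $\sup_t\|\Theta(t)\|\le B$, a bound of the form (1) also holds w.h.p. on $[(\log M)^3,\infty]$.

**Remark 2.** For $\tanh$, part (a) covers $1<\gamma<2$. For larger $\gamma$ we have not excluded the second alternative in (b). Theorems 1, 2 and 4 have no such condition.

We say that condensation is *permanent* on a dataset if, for every $\sigma$, $\gamma>1$ and $\kappa>0$, there is $c>0$ such that w.h.p. the flow converges to zero loss and
$$s_2(W(t))\le M^{-c}s_1(W(t))\qquad\text{for all }t\in[\kappa\log M,\infty].$$

**Theorem 4 (Sharpness).**

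(a) If $2\le n\le N-d+2$, condensation is permanent for almost all inputs with $\lambda_1>\lambda_2$.

(b) If $2\le n\le N+d$, condensation is permanent on a nonempty open set of centered inputs.

Part (b) shows that the threshold in Theorems 2 and 3 is exact. Part (a) shows that the transition takes fewer than $2d$ samples. For generic $32\times32\times3$ images with $m=3$, the two thresholds are $n\le875$ and $n\ge928$. For $28\times28$ grayscale images they are $n\le669$ and $n\ge686$. The sample size $500$ used in [3] lies below both transitions, although its final-condensation experiment uses Adam and a deeper network, which our theorems do not cover.

## 6 Conclusion

A spectral gap and a small initialization start condensation in a two-layer CNN, but they do not sustain it. On special data it is completely reversed. On generic data its survival depends on how the number of samples compares with the number of patches, and above the threshold it gives way to a continuum of kernel directions.

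## Appendix A. Training Dynamics

### A.1 GD Dynamics

Put $\phi(\theta)=\big(a^{\mathsf T}\sigma(\mathcal H(x_i)w+b\mathbb 1)\big)_{i\le n}$ and $r=y-\sum_\beta\phi(\theta_\beta)$. Then $R=|r|^2/2$ and $\dot R=-\|\dot\Theta\|^2$, so the flow exists for all time and $|r|$ is nonincreasing. All channels solve the same equation,
$$\dot\theta=V_{r(t)}(\theta),\qquad V_e=\nabla\langle e,\phi\rangle.\tag{2}$$
For $\|\theta\|\le1$ we have $V_e(\theta)=A(e)\theta+O(|e|\|\theta\|^q)$, where
$$A(e)(w,b,a)=\big(Z(e)^{\mathsf T}a,\ \bar e\,\mathbb 1^{\mathsf T}a,\ Z(e)w+\bar e\,b\mathbb 1\big).$$
The matrix $A(e)$ is symmetric and anticommutes with $J=\mathrm{diag}(I_{d+1},-I_N)$. In particular, its spectrum is symmetric about $0$.

Define $\Psi_t$ by $\dot\Psi=A(r(t))\Psi$ and $\Psi_0=I$, using the residual of the nonlinear network. Then $\Psi^{\mathsf T}J\Psi=J$, so $\Psi_t$ and $\Psi_t^{-1}$ have equal norms.

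Let $X=UW^{\mathsf T}$ and $\mathcal L(X)=(\langle\mathcal H(x_i),X\rangle)_i$. By centering, $\mathcal L$ takes values in $E$ and $Z(e)=Z(e^\circ)$. The adjoint of $\mathcal L$ is $Z$. The network with identity activation has output
$$F(\Theta)=\mathcal L(X)+(\mathbb 1^{\mathsf T}Ub)\mathbb 1,\qquad\text{and}\qquad\langle e,F(\Theta)\rangle=\tfrac12\langle\Theta,A(e)\Theta\rangle .$$

Finally, put
$$\rho=\|\Theta\|,\qquad\tau(t)=\int_0^t|r|,\qquad\xi_\beta=\theta_\beta(0)/\varepsilon,\qquad\alpha=\sqrt M\varepsilon=M^{(1-\gamma)/2+o(1)}.$$
We use two horizons. The *short horizon* is $T_M=K\log M$, for any fixed $K$ and any $\gamma>1$. The *long horizon* is $T_M=(\log M)^4$, and is used only when $\gamma<(q+1)/2$. A time is *admissible* if $\tau(t)\le T_M$.

Constants that depend on $K$ carry a subscript, and how large $M$ must be may depend on $K$. Powers of $\log M$ are absorbed into $O(M^{-c})$.

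### A.2 Polynomial Description of the Channels

**Proposition 1.** There is $k=k_K$ such that w.h.p., at every admissible time $t$,
$$\max_\beta\|\theta_\beta\|\le M^{-1/3},\qquad\rho^2\le C(1+\tau),\qquad\|\Psi_t\|_{2\to2}\le M^\gamma,$$
and there is a polynomial map $P_t:\mathbb R^p\to\mathbb R^p$ of degree at most $k$ with
$$\max_\beta\big\|\sqrt M\theta_\beta(t)-P_t(\xi_\beta)\big\|=O(M^{-c}).$$
Moreover, $P_t$ commutes with every orthogonal map that leaves $\phi$ invariant.

*Proof.* Let $L^2$ and $\mathbb E$ refer to the standard Gaussian measure on $\mathbb R^p$. For fixed $k$, w.h.p. $\max_\beta\|\xi_\beta\|\le\log M$ and
$$\Big|\frac1M\sum_\beta Q(\xi_\beta)Q'(\xi_\beta)-\mathbb EQQ'\Big|\le M^{-1/4}\|Q\|_{L^2}\|Q'\|_{L^2}\tag{3}$$
for all polynomials $Q,Q'$ of degree at most $k$. This follows from Chebyshev's inequality applied to a finite orthonormal basis. Since (3) is uniform, it applies to polynomials that depend on the initialization. On this event $\rho(0)\le C\alpha$ and $|r(0)|\le2|y|$.

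Suppose that $\max_\beta\|\theta_\beta\|\le M^{-1/4}$ on $[0,t]$. By continuity it suffices to prove the assertions under this hypothesis. Since $\theta\cdot\nabla\phi=2\phi+O(\|\theta\|^3)$,
$$\tfrac{d}{dt}\rho^2=4\langle r,y-r\rangle+O(|r|M^{-1/4}\rho^2).$$
Gronwall's inequality gives $\rho^2\le C(1+\tau)$.

*Short horizon.* Multiply $\phi$ by a smooth, compactly supported radial function equal to $1$ on the unit ball. This changes none of the trajectories up to time $t$. Now $\|DV_e\|_{2\to2}\le L|e|$ for a constant $L$, and each higher derivative of $V_e$ is $O(|e|)$.

Split $[0,t]$ into $s=\lceil8LK\rceil$ intervals, on each of which $\tau$ increases by at most $(8L)^{-1}\log M$. Let $\Phi_l$ be the flow map of (2) on the $l$-th interval, with the path $r(\cdot)$ held fixed. The variational equations and induction on $j$ give $\|D^j\Phi_l\|_\infty\le C_jM^{j/8}$, with $C_1=1$.

Take $j=s+16$, and let $Q_l$ be the Taylor polynomial of $\Phi_l$ at $0$ of degree $j-1$. Then
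$$\|\Phi_l(\theta)-Q_l(\theta)\|\le C_KM^{-j/8}\qquad\text{whenever }\|\theta\|\le2M^{-1/4}.$$
Let $\delta_l$ be the error made by replacing $\Phi_l\circ\cdots\circ\Phi_1$ with $Q_l\circ\cdots\circ Q_1$ at $\theta_\beta(0)$. As long as $\delta_l\le M^{-1/4}$, we have $\delta_{l+1}\le M^{1/8}\delta_l+C_KM^{-j/8}$. By induction, $\delta_l\le C_KM^{(l-j)/8}\le M^{-1}$ for all $l\le s$. Hence
$$P_t(\xi)=\sqrt M\,(Q_s\circ\cdots\circ Q_1)(\varepsilon\xi)$$
is the required approximation. Its degree is at most $k=j^s$, and its linear part is exactly $\alpha\Psi_t$.

By (3), $\|P_t\|_{L^2}\le2(\rho+1)$. All norms on polynomials of degree at most $k$ are equivalent, so every coefficient of $P_t$ is at most $C_K\sqrt{\log M}$ in size. Evaluating at $\xi_\beta$ gives $\|\theta_\beta\|\le M^{-1/2+o(1)}$. Reading off the linear part gives $\|\Psi_t\|\le C_K\alpha^{-1}\sqrt{\log M}\le M^\gamma$.

*Long horizon.* Take $P_t(\xi)=\alpha\Psi_t\xi$, and put $\zeta_\beta=\varepsilon^{-1}\Psi_t^{-1}\theta_\beta$. Add the continuity hypothesis $\max_\beta\|\zeta_\beta-\xi_\beta\|\le1/4$. The matrix with columns $\zeta_\beta/\sqrt M$ then has least singular value at least $1/2$. Thus $\alpha\|\Psi_t\|\le2\rho$ and $\|\theta_\beta\|\le M^{-1/2+o(1)}$. Consequently,
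$$\|\dot\zeta_\beta\|\le C\varepsilon^{-1}\|\Psi_t\|\,|r|\,\|\theta_\beta\|^q\le|r|\,M^{\gamma-(q+1)/2+o(1)}.$$
Integrating gives $\|\zeta_\beta-\xi_\beta\|=O(M^{-c})$. This closes the continuity argument and proves the approximation.

An orthogonal symmetry of $\phi$ commutes with the vector field, with its flow maps, and with their Taylor polynomials. This proves the last assertion for both horizons. ∎

We work on this event from now on. If every finite time is admissible, then $|r|$ and $\|\dot\Theta\|\le C\rho|r|$ are integrable, so the flow converges to zero loss. Proposition 1 then holds at $t=\infty$ too, by passing to a convergent subsequence of the $P_t$.

### A.3 Difference between Real and Linear Dynamics

**Lemma 1.** At admissible times,
$$|r-(y-F(\Theta))|=O(M^{-1/3}\rho^2),\qquad\|\dot\Theta-A(r)\Theta\|=O(M^{-1/3}\rho|r|).\tag{4}$$
Each of the following is $O(M^{-c})$:
$$b,\qquad\bar r,\qquad r-(y-\mathcal LX),\qquad X^{\mathsf T}X-(WW^{\mathsf T})^2,\qquad s_j(X)-s_j(W)^2,\qquad\rho^2-2\|W\|^2 .$$

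*Proof.* Taylor's theorem and $\|\theta_\beta\|\le M^{-1/3}$ give (4). Taking means gives $\bar r=-\mathbb 1^{\mathsf T}Ub+O(M^{-c})$, so
$$\tfrac d{dt}\|b\|^2=-2\bar r^2+O(M^{-c}|r|).$$
This proves the first three estimates. Since $AJ+JA=0$, we also have $\frac d{dt}(\Theta^{\mathsf T}J\Theta)=O(M^{-c}|r|)$. This yields the familiar balance relation $U^{\mathsf T}U=W^{\mathsf T}W+O(M^{-c})$, whose two sides have rank at most $p$. The remaining estimates follow from it and Weyl's inequality. ∎

**Lemma 2.** Fix $\eta>0$ and $\delta\in(0,1)$. W.h.p., $\mathrm{cl}_\delta(W)\le C_K\delta^{1/(2k)}$ at every admissible time at which the kernels are $\eta$-spread. Here $C_K$ does not depend on $\delta$.

*Proof.* Let $P$ be the kernel component of $P_t$. Put $S=\|P\|_{L^2}$ and $Q_v=\|(I-vv^{\mathsf T})P\|^2$. We have $\|(I-vv^{\mathsf T})W\|\ge s_2(W)\ge c(1+\|W\|)$. Proposition 1 and (3) therefore give $S\ge c$ and $\mathbb EQ_v\ge cS^2$.

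For large $M$, a channel counted in $\mathrm{cl}_\delta$ satisfies
$$\|P(\xi_\beta)\|>\delta^{-1/2}S\qquad\text{or}\qquad Q_v(\xi_\beta)\le4\delta S^2 .$$
By (3) and Markov's inequality, the first case accounts for a fraction at most $2\delta$.

The Carbery–Wright inequality [16] states that a polynomial $Q\neq0$ of degree at most $l$ satisfies $\mathbb P(|Q|\le u\,\mathbb E|Q|)\le C_lu^{1/l}$ under Gaussian measure. So the second set has Gaussian measure at most $C_K\delta^{1/(2k)}$. Sublevel sets of polynomials of degree at most $2k$ form a VC class. Their empirical frequencies thus converge uniformly to their Gaussian measures. ∎

### A.4 Upper Bound on the Time near Saddles

**Lemma 3.** Let $\|A(e)\|_{2\to2}=1$. Suppose that, on an admissible interval $[t_1,t_2]$,
$$\|A(r(t))-\mu(t)A(e)\|_{2\to2}\le\mu(t)/(8p).$$
Then $\int_{t_1}^{t_2}\mu\le3\gamma\log M$.

In particular, for each $\eta>0$ there is $\delta>0$ such that $\|Z(r(t_1))\|_{2\to2}\ge\eta$ and $\sup_{[t_1,t_2]}|r-r(t_1)|\le\delta$ imply $t_2-t_1\le3\gamma\eta^{-1}\log M$.

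*Proof.* The matrix $A(e)$ has at most $p$ eigenvalues, and the largest is $1$. So some $\nu\in[3/4,1)$ is at distance at least $1/(8p)$ from all of them. Split $\theta=\theta_++\theta_-$ according to the eigenvalues above and below $\nu$, and let $Q=\|\theta_+\|^2-\|\theta_-\|^2$. Along $\dot\theta=A(r)\theta$,
$$\tfrac12\dot Q\ge\mu\Big[\big(\nu+\tfrac1{8p}\big)\|\theta_+\|^2-\big(\nu-\tfrac1{8p}\big)\|\theta_-\|^2-\tfrac1{8p}\|\theta\|^2\Big]=\mu\nu Q .$$
Starting from a unit vector with $\theta_-=0$, we obtain
$$\exp\Big(\tfrac34\int\mu\Big)\le\|\Psi_{t_2}\Psi_{t_1}^{-1}\|_{2\to2}\le M^{2\gamma}.$$
For the last assertion, take $\mu=\|A(r(t_1))\|_{2\to2}\ge\eta$ and $e=r(t_1)/\mu$. ∎

**Proposition 2.** Fix $\eta,B>0$.

(a) The admissible times with $\rho\le B$ and $\|Z(r)\|_{2\to2}\ge\eta$ have total length at most $C\log M$, with $C$ independent of $K$.

(b) For the long horizon, $\|Z(r(t))\|_{2\to2}<\eta$ at some $t\le(\log M)^3$.

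*Proof.* (a) Let $t_*$ be the last such time. Since $|r|$ is nonincreasing, $t_*\le CT_M$.

Consider the polynomial $R_0=\frac12|y-F|^2$ with $p$ channels. Its set $\mathcal V$ of critical values is finite. The Łojasiewicz gradient inequality [18] and compactness give $\vartheta\in(0,1)$ such that
$$\|\nabla R_0\|\ge c\,\mathrm{dist}(R_0,\mathcal V)^\vartheta\qquad\text{on }\{\rho\le B+1\}.$$
The same inequality holds for all $M\ge p$. Indeed, both sides are invariant under right multiplication of $\Theta$ by orthogonal matrices, and such a multiplication can make all but $p$ columns vanish. By (4), for some $c_1>0$,
$$\|\dot\Theta\|\ge c\,\mathrm{dist}(R,\mathcal V)^\vartheta-M^{-c_1}\qquad\text{when }\rho\le B+1 .$$

The times before $t_*$ with $\|\dot\Theta\|\le M^{-c_1}$ contribute $o(1)$ to the path length. At the other times in this ball,
$$\|\dot\Theta\|=-\dot R/\|\dot\Theta\|\le-C\dot R\,\mathrm{dist}(R,\mathcal V)^{-\vartheta}.$$
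The right side has bounded integral, because $R$ is monotone and $\vartheta<1$. So the total path length inside the ball is at most $C$.

Now cover the times in question by consecutive intervals. Start each at the first uncovered such time, and end it at $t_*$ or when $\Theta$ has travelled a small fixed length. There are at most $C$ intervals. On each, $r$ varies by less than the $\delta$ of Lemma 3, so each has length at most $3\gamma\eta^{-1}\log M$.

(b) All times up to $(\log M)^3$ are admissible. The Hessian of $R$ is a positive semidefinite matrix minus a block-diagonal matrix with blocks $DV_r(\theta_\beta)$. Hence $\nabla^2R\succeq-CI$ and $\frac d{dt}\|\dot\Theta\|^2\le C\|\dot\Theta\|^2=-C\dot R$. It follows that $\|\dot\Theta\|\le C$.

For two times with values $(\Theta,r)$ and $(\Theta',r')$, put $\Delta=\Theta'-\Theta$. Expanding gives
$$\langle A(r')\Theta'-A(r)\Theta,\Delta\rangle=\langle r'-r,F(\Theta')-F(\Theta)\rangle+\tfrac12\langle A(r+r')\Delta,\Delta\rangle .$$
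With (4), this implies $|r'-r|^2\le C\|\Delta\|+O(M^{-c})$ whenever $\|\Delta\|\le1$.

Place consecutive intervals of length $4\gamma\eta^{-1}\log M$ in $[0,(\log M)^3]$. On one of them the loss drops by at most $C(\log M)^{-2}$. By Cauchy–Schwarz, the path length there is at most $C(\log M)^{-1/2}$, so $r$ varies by $o(1)$. Lemma 3 forces $\|Z(r)\|_{2\to2}<\eta$ at its left endpoint. ∎

### A.5 Convergence

We use the following regularity condition:
$$(1+\rho)\,\big\|\big(Z(e)^{\mathsf T}U,\ Z(e)W\big)\big\|\ge c_0|e|\qquad\text{for all }e\in E.\tag{5}$$
It does not control the mean residual, which needs a separate argument.

**Proposition 3.** Suppose (5) holds on an admissible interval starting at $t_0$, and put $\rho_0=1+\rho(t_0)$. On that interval,
$$\int\|(\dot W,\dot U)\|\le C\rho_0|r(t_0)|+o(1),\qquad\int|r^\circ|\le C\rho_0^2,\qquad\int|r|\le C(\rho_0^2+\log M).$$

*Proof.* We have $\dot r=-Gr$, where $G$ is symmetric and $\langle e,Ge\rangle=\sum_\beta\|V_e(\theta_\beta)\|^2$. In particular, $r$ does not vanish in finite time. By Lemma 1, relative to $E\oplus\mathbb R\mathbb 1$,
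$$G=(G^\circ\oplus g)+O(M^{-c}),\qquad G^\circ\succeq c_0^2(1+\rho)^{-2}I,\qquad g=\|U^{\mathsf T}\mathbb 1\|^2 .$$
Choose $c_1$ so that $|\bar r|\le\frac12M^{-c_1}$ at all admissible times. Let $t_1\ge t_0$ be the first time with $|r|\le M^{-c_1}$, or the end of the interval if there is none.

*Before $t_1$.* Here $|r^\circ|^2\ge\frac34|r|^2$, so $\|\dot\Theta\|\ge c_0|r|/(2(1+\rho))$. Since $\|\dot\Theta\|^2=-|r|\frac d{dt}|r|$,
$$\dot\rho\le\|\dot\Theta\|\le-2c_0^{-1}(1+\rho)\tfrac d{dt}|r|.$$
Thus $1+\rho\le C\rho_0$, and the path length is at most $C\rho_0|r(t_0)|$. Also $|r|$ decays at rate at least $c\rho_0^{-2}$, so $\int_{t_0}^{t_1}|r|\le C\rho_0^2$.

*After $t_1$.* Proposition 1 gives $G^\circ\succeq\kappa I$ with $\kappa=c/T_M$. Hence
$$\tfrac d{dt}|r^\circ|\le-\kappa|r^\circ|+O(M^{-c}|r|),$$
and so $\int_{t_1}|r^\circ|=O(M^{-c})$. Since $\|(\dot W,\dot U)\|\le C\rho|r^\circ|+O(M^{-c}|r|)$, the remaining path length of $(W,U)$ is $O(M^{-c})$. This proves the first two bounds, and shows that $g(t)=g(t_1)+O(M^{-c})$.

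If $g(t_1)\ge\kappa/3$, then $G\succeq\kappa I/4$ and $\int_{t_1}|r|=o(1)$.

Otherwise $g\le\kappa/2$ from $t_1$ on. Put $\omega=|r^\circ|^2/|r|^2$, and let $\lambda^\circ\ge\kappa$ be the Rayleigh quotient of $G^\circ$ at $r^\circ$. Then
$$\dot\omega=-2\omega(1-\omega)(\lambda^\circ-g)+O(M^{-c})\le-\kappa\omega(1-\omega)+O(M^{-c}).$$
So, for a small fixed $\omega_0$, the region $\omega\le\omega_0$ is forward invariant. Before it is entered, $|r|$ decays at rate at least $\kappa\omega_0/2$, which contributes $o(1)$ to $\int|r|$. Afterwards $\bar r$ has constant sign and
$$A(r)=\bar rA(\mathbb 1)+O(\sqrt{\omega_0}\,|\bar r|).$$
Lemma 3, with $e=\pm\mathbb 1/\sqrt N$ and $\mu=\sqrt N|\bar r|$, bounds the rest of $\int|r|$ by $C\log M$. ∎

**Corollary 1.** Suppose (5) holds at all admissible $t\ge t_0$. Suppose also that $t_0\le C\log M$ and $K$ is large enough, or that $t_0\le(\log M)^3$ and the horizon is long. Then all times are admissible, and the flow converges to zero loss.

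*Proof.* Propositions 1 and 3 give $\tau(t)\le C(t_0+\log M)<T_M$ at every admissible time. So $\tau$ never reaches $T_M$. ∎

## Appendix B. Periodic Images

**Proof of Theorem 1.** Identify images that are $m$-periodic in both directions with $\mathbb R^d$, through their top-left block. Let $\chi$ be the periodic image equal to $1$ at pixels congruent to $(0,0)$ and $0$ elsewhere.

Choose the vertices $z_1,\dots,z_{d+1}$ of a regular simplex with $\sum z_i=0$ and $\frac1n\sum z_iz_i^{\mathsf T}=I$. Set
$$\Sigma=I+\frac{\Lambda-1}d\mathbb 1\mathbb 1^{\mathsf T},\qquad x_i=\Sigma^{1/2}z_i,\qquad y_i=x_i^{\mathsf T}\chi .$$
After a generic rotation of the simplex, all pixels are nonzero.

Every row of $\mathcal H(\chi)$ contains a single $1$, and every column contains $N/d$ of them. Hence
$$\mathcal H(\chi)^{\mathsf T}\mathcal H(\chi)=(N/d)I,\qquad Z(y)=\mathcal H(\Sigma\chi)=\mathcal H(\chi)\Sigma .$$
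This gives $\lambda_1/\lambda_2=\Lambda$ and $v_1=\mathbb 1/m$.

For periodic $\zeta$ we have $\mathcal L(\mathcal H(\zeta))_i=Nx_i^{\mathsf T}\zeta$. So $\zeta\mapsto\mathcal L(\mathcal H(\zeta))$ is a bijection onto $E$, and $Z$ is injective on $E$. Also $y=\mathcal L(X_*)$, where $X_*=\mathcal H(\chi)/N$.

For $g\in\mathbb Z^2$, define cyclic shifts of kernels and output weights by
$$(S_gw)(\pi)=w(\pi-g),\qquad(T_ga)(\ell)=a(\ell+g).$$
The offset $\pi$ is taken modulo $m$, and the position $\ell$ modulo $(W_1,H_1)$. Periodicity gives $\mathcal H(x_i)S_g=T_g\mathcal H(x_i)$. Therefore $(w,b,a)\mapsto(S_gw,b,T_ga)$ leaves $\phi$ exactly invariant, whatever the activation.

Use the short horizon. Let $P^a,P^w$ be the output and kernel components of $P_t$, and put $\bar X=\mathbb E[P^a(P^w)^{\mathsf T}]$. Proposition 1 and (3) give $X=\bar X+O(M^{-c})$. The shifts commute with $P_t$ and preserve Gaussian measure, so
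$$\bar X(\ell+g,\pi-g)=\bar X(\ell,\pi).$$
Taking $g\in m\mathbb Z^2$ and then $g=\pi$ shows that $\bar X=\mathcal H(\zeta)$ for a periodic $\zeta$. Hence $\|X-X_*\|\le C|r|+O(M^{-c})$. Since $X_*^{\mathsf T}X_*=(Nd)^{-1}I$, Lemma 1 gives
$$\big\|WW^{\mathsf T}-(Nd)^{-1/2}I\big\|\le C|r|+O(M^{-c})\tag{6}$$
at all admissible times.

In particular, $\rho$ is bounded independently of $K$. By Proposition 2(a), the injectivity of $Z$ on $E$, and $\bar r=o(1)$, the residual falls below any fixed level by a time $t_0\le C\log M$. For a small enough level, (6) gives $WW^{\mathsf T}\succeq cI$ from then on, so (5) holds. Corollary 1 gives convergence to zero loss. Letting $t\to\infty$ in (6) finishes the proof. ∎

## Appendix C. Generic Images

### C.1 Several Estimates on the Data

Centered inputs correspond to arbitrary linear maps $\mathsf X:\mathbb R^D\to E$, through $(\mathsf Xz)_i=\langle x_i,z\rangle$. Then $\mathcal L=\mathsf X\mathcal H^*$ and $Z=\mathcal H\mathsf X^*$, and $\mathcal H$ is injective.

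Write $a*w=\mathcal H^*(aw^{\mathsf T})$. In each input channel, this is the product of two bivariate polynomials with coefficients $a$ and $w$. Thus $a*w\ne0$ whenever $a,w\ne0$.

**Lemma 4.** Fix $y\in E\setminus\{0\}$. For almost every $\mathsf X$ the following hold.

(i) If $n\ge N+d+1$, then $\|Z(y-\mathcal LX)\|_{2\to2}+s_2(X)\ge c(1+s_1(X))$ for all $X\in\mathbb R^{N\times d}$.

(ii) If $n\le N-d+2$, then $\|Z(e)w\|\ge c|e|\|w\|$ for all $e\in E$ and $w\in\mathbb R^d$.

(iii) If $n\le D+1$, then $Z$ is injective on $E$, and for some $c_0>0$ condition (5) holds whenever $|y-\mathcal LX|\le c_0$. Moreover, $y$ lies outside the closure of $\mathcal L(\{\operatorname{rank}X\le j\})$ for each $j<\min(N,d)$ with $j(N+d-j)<n-1$.

*Proof.* We may take $\mathsf X$ to be standard Gaussian, so that it has full rank and $\mathsf X^*y\ne0$ almost surely. We use the standard fact that a semialgebraic cone of dimension $l$ in $\mathbb R^D$ almost surely meets a uniformly random subspace of dimension at most $D-l$ only at $0$.

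(i) The subspace $\mathcal S=\{z:\mathsf X^*\mathsf Xz\in\mathbb R\,\mathsf X^*y\}$ is uniformly distributed. Its dimension is
$$D-\min(n-1,D)+1\le D-(N+d-1).$$
The cone $\{a*w\}$ has dimension at most $N+d-1$, so it meets $\mathcal S$ only at $0$.

Consider the continuous homogeneous function $(X,s)\mapsto\|Z(sy-\mathcal LX)\|_{2\to2}+s_2(X)$. If it vanishes, then $X=aw^{\mathsf T}$ with $a*w\in\mathcal S$. Hence $X=0$, and then $s=0$. The function is therefore bounded below on the unit sphere. Setting $s=1$ gives (i).

(ii) For $w\ne0$, the map $z\mapsto\mathcal H(z)w$ is onto $\mathbb R^N$, because its adjoint $a\mapsto a*w$ is injective. So the cone of images $z$ for which $\mathcal H(z)$ has a nontrivial null space has dimension at most $(D-N)+(d-1)$. The range of $\mathsf X^*$ is uniformly distributed, of dimension $n-1\le N-d+1$, and meets this cone only at $0$. Compactness gives (ii).

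(iii) Injectivity follows from full rank. Kurdyka, Orro and Simon [17] proved the following for any polynomial map $F_0:\mathbb R^a\to\mathbb R^b$ with $a\ge b$. The set of $y$ for which there is a sequence $z_l$ with
$$F_0(z_l)\to y,\qquad(1+\|z_l\|)\min_{\|e\|=1}\|DF_0(z_l)^{\mathsf T}e\|\to0$$
is semialgebraic of dimension less than $b$.

Apply this to $(W,U)\mapsto\mathcal L(UW^{\mathsf T})\in E$ with $N+d$ channels. For each $\mathsf X$, it gives the assertion about (5) for almost every $y$. Right orthogonal invariance extends the assertion to all larger $M$. The rank assertion also holds for almost every $y$, because the closure in question is semialgebraic of dimension at most $j(N+d-j)<\dim E$.

The set of bad pairs $(\mathsf X,y)$ is semialgebraic, and it is null by Fubini's theorem. It is invariant under $(\mathsf X,y)\mapsto(\Gamma\mathsf X,\Gamma y)$ for $\Gamma\in GL(E)$. This group is transitive on $E\setminus\{0\}$, so the section at every $y\ne0$ is null. ∎

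### C.2 Above the Threshold

**Proof of Theorem 2.** Take $T_M=2|y|K\log M$, so that all $t\le K\log M$ are admissible. Lemmas 1 and 4(i) give a constant $c_2$, depending only on the data, with
$$\|Z(r)\|_{2\to2}+s_2(W)^2\ge c_2\big(1+s_1(W)^2\big)-o(1).$$
Choose $\eta^2\le c_2/4$. If the kernels are not $\eta$-spread, then $s_2(W)^2\le\frac{c_2}2(1+s_1(W)^2)$, and hence
$$\|Z(r)\|_{2\to2}\ge\tfrac{c_2}3\big(1+s_1(W)^2\big).\tag{7}$$
The left side is bounded above. So (7) bounds $\|Z(r)\|_{2\to2}$ from below and, by Lemma 1, bounds $\rho$ from above. Both bounds are independent of $K$. Proposition 2(a) gives the first assertion, and Lemma 2 gives the second. ∎

**Proof of Theorem 3.** By Lemmas 1 and 4(iii), there is a fixed $\delta_0>0$ such that, at admissible times, $|r|\le\delta_0$ implies (5) and rules out (7).

Recall that $Z$ is injective on $E$ and $\bar r=o(1)$. In case (a), Proposition 2(b) therefore gives $|r(t_0)|\le\delta_0$ at some $t_0\le(\log M)^3$. In case (b), on the event $\sup_t\rho\le B$, Proposition 2(a) gives such a time $t_0\le C\log M$, with $C$ independent of $K$.

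Since $|r|$ is nonincreasing, Corollary 1 applies. All times are admissible, the loss tends to zero, and the kernels are $\eta$-spread on $[t_0,\infty]$. Lemma 2 gives (1) there.

Finally, $\mathcal LX(\infty)=y+o(1)$. Lemma 4(iii) gives $s_{j+1}(X(\infty))\ge c$ for the stated $j$. By Lemma 1, $s_{j+1}(W(\infty))\ge\eta$ after decreasing $\eta$ if necessary. ∎

### C.3 Below the Threshold

We use the short horizon with $K$ large. Assume $\Delta\lambda=\lambda_1-\lambda_2>0$, and let $\theta^*=(v_1,0,u_1)/\sqrt2$ be the top eigenvector of $A(y)$. Put
$$\rho_1=\|\Theta^{\mathsf T}\theta^*\|,\qquad h=\|(I-\theta^*\theta^{*\mathsf T})\Theta\|/\rho_1 .$$
Fix a small $\delta>0$, and let $t_0$ be the first time at which $\rho=\delta$.

**Lemma 5.** We have $c\log M\le t_0\le C\log M$, and the following hold.

1. For each $\kappa>0$, $s_2(W)\le M^{-c}s_1(W)$ when $\kappa\log M\le t\le t_0$.
2. At admissible times $t\ge t_0$, $s_1(W)\ge c$.
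3. If all times are admissible and $\int_{t_0}^\infty|r^\circ|\le C$, then $s_2(W)=O(M^{-c})$ on $[t_0,\infty]$.

*Proof.* Before $t_0$ we have $|r-y|\le C\delta^2$. By (4),
$$\tfrac d{dt}\log\rho_1=\lambda_1+O(\delta^2(1+h)),\qquad\dot h\le-\Delta\lambda\,h+C\delta^2(1+h)^2 .$$
By (3), $h(0)\le\sqrt p$ and $\rho_1(0)=(1+o(1))\alpha$. For small $\delta$, it follows that $h\le\sqrt p\,e^{-\Delta\lambda t}+C\delta^2$ and that $t_0$ has order $\log M$.

Let $\Omega=\|\wedge^2\Theta\|$, the norm of the vector of $2\times2$ minors, so that $\Omega\ge s_1(\Theta)s_2(\Theta)$. The two largest eigenvalues of $A(r)$ sum to at most $\lambda_1+\lambda_2+C\delta^2$. Hence (4) gives
$$\dot\Omega\le(\lambda_1+\lambda_2+C\delta^2)\Omega+O(M^{-1/3}\rho^2).$$
Comparing with the growth of $\rho_1^2$ yields $\Omega/\rho_1^2\le C(e^{-\Delta\lambda t/2}+M^{-1/3})$. Therefore
$$s_2(\Theta)\le C\rho\,\big(e^{-\Delta\lambda t/2}+M^{-1/3}\big).\tag{8}$$
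Once $h$ is small, $s_1(W)\ge\rho/2$. Since $s_2(W)\le s_2(\Theta)$, the first assertion follows.

At $t_0$ we have $\langle y,F\rangle\ge\lambda_1\delta^2/4$ and $|F|\le C\delta^2$, so $|r(t_0)|\le|y|-c\delta^2$. The residual norm never increases, so $|\mathcal LX|$ stays bounded below. Lemma 1 gives the second assertion.

Let $\Theta^\circ$ be $\Theta$ with its bias row set to zero. By Lemma 1, $\dot\Theta^\circ=A(r^\circ)\Theta^\circ+O(M^{-c}|r|)$. Under the hypotheses of the third assertion, variation of constants gives $\Theta^\circ(t)=Y_t\Theta^\circ(t_0)+O(M^{-c})$ with $\|Y_t\|\le C$. Now apply (8) at $t_0$. ∎

**Proof of Theorem 4.** (a) Lemma 4(ii) and $s_1(W)\ge c$ give (5) from $t_0$ on. Proposition 3 and Corollary 1 then supply the hypotheses of the third assertion of Lemma 5.

(b) We first construct one dataset and then perturb it.

Let $z$ be the image equal to $1$ at the pixels $(0,0)$ and $\ell^*=(W_1-1,H_1-1)$ of the first input channel, and $0$ elsewhere. Because $W_1>m$, the columns of $\mathcal H(z)$ have disjoint supports. Its top two singular values are $\sqrt2$ and $1$. The vector $v_1$ is the indicator of offset $(0,0)$ in the first channel, and $u_1$ is the normalized indicator of $\{(0,0),\ell^*\}$.

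Suppose $a*v_1+u_1*w=0$. Then $w$ vanishes in all other input channels. In the first channel, $a=-u_1w$ as polynomials. Since $u_1$ already has the largest allowed degree in both variables, $w$ is a multiple of $v_1$. Thus $\mathcal T=\{a*v_1+u_1*w\}$ has dimension $N+d-1$.

Put $z_0=u_1*v_1\in\mathcal T$. Define $\mathsf X_0$ by requiring that $\mathsf X_0^*y=z$ and that $\mathsf X_0^*$ map $E\cap y^\perp$ injectively into $\mathcal T\cap z_0^\perp$. This is possible because $n-2\le N+d-2$. Then $Z(y)=\mathcal H(z)$ and $\mathsf X_0z_0=\lambda_1y/|y|^2$.

Write $\theta_0^*$ for the vector $\theta^*$ of this dataset. For every unit $\psi\in\mathbb R^M$, the flow with identity activation preserves the ray $\Theta=s\,\theta_0^*\psi^{\mathsf T}$, on which
$$\dot s=\lambda_1s(1-s^2/s_*^2),\qquad s_*^2=2|y|^2/\lambda_1 .$$
It converges to the zero-loss point $\Theta_*=s_*\theta_0^*\psi^{\mathsf T}$.

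If $e\in E$ satisfies $Z(e)v_1=0$ and $Z(e)^{\mathsf T}u_1=0$, then $\mathsf X_0^*e\perp\mathcal T$. Pairing with $z_0$ gives $e\perp y$. Hence $\mathsf X_0^*e\in\mathcal T$, and so $e=0$. Therefore (5) holds uniformly when $(W,U)$ is within a fixed distance of its value at $\Theta_*$ and $\mathsf X$ is close to $\mathsf X_0$.

Now let $\|\mathsf X-\mathsf X_0\|<\iota$. The number $\delta$ can be fixed uniformly for small $\iota$. Before $t_0$,
$$r=(1-\rho_1^2/s_*^2)\,y+O(\delta^2(h+\iota))+o(1).$$
The inequality for $h$ in Lemma 5 thus improves to $\dot h\le-\frac12\Delta\lambda\,h+C\iota+o(1)$. So $\Theta(t_0)$ is within $C\iota+o(1)$ of $\delta\theta_0^*\psi^{\mathsf T}$ for some unit $\psi$. By (4) and Gronwall's inequality, the flow stays within $C_T\iota+o(1)$ of the ray solution for any further fixed time $T$.

Choose $T$ large and then $\iota$ small. Then $\Theta(t_0+T)$ is so close to $\Theta_*$, and its residual so small, that the length bound in Proposition 3 keeps $(W,U)$ in the region where (5) holds. These choices depend only on the data, since $\sigma$ and $\gamma$ enter them only through $o(1)$ terms.

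Proposition 3 and Corollary 1 now show that all times are admissible and $\int_{t_0}^\infty|r^\circ|\le C$. Lemma 5 completes the proof. ∎
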